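\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\0}{{\bf 0}}
\newcommand{\tw}{\tilde{\bf w}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\EB}{{\mathbb E}}
\newcommand{\RB}{{\mathbb R}}
\newcommand{\FM}{{\mathcal F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Near-Optimal Speedup for Parallel Stochastic Gradient Descent with a Single Lock}
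\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance reduced stochastic gradient methods are usually parallelized on multicore systems by updating a shared vector after every gradient. When a lock protects this vector, the speedup stalls at a few threads. In this paper, we determine, up to a logarithmic factor, the largest speedup that is possible with the lock in place. Let $p$ threads minimize a strongly convex average of $n$ smooth convex functions, and let every read or write of a shared vector hold one global lock for the time of $h$ gradient evaluations. We propose a method, called MrSVRG, whose threads take the lock at geometrically different rates. Its speedup over the optimal sequential method is $\Omega(\min\{p,\sqrt{n/h}/\log p\})$, without any sparsity assumption. We prove that no randomized first-order algorithm can exceed $O(\min\{p,\sqrt{n/h}\})$. On ill-conditioned problems, existing guarantees reach only about $(n/h)^{1/4}$, and we prove that the limit for all synchronous and round-robin methods is $(n/h)^{1/3}$ up to logarithmic factors. Hence, asynchrony gives a polynomial gain even when all threads have the same speed.
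\end{abstract}

\section{Introduction}
Learning a parameter $\w\in\RB^d$ from $n$ training instances typically leads to the problem
\begin{align}\label{problem}
\min_{\w}~f(\w)=\frac1n\sum_{i=1}^n f_i(\w),
\end{align}
where $f_i$ is the regularized loss of instance $i$. We study the case that each $f_i$ is convex and $L$-smooth and $f$ is $\mu$-strongly convex, with condition number $\kappa=L/\mu$. Ridge regression and $L_2$-regularized logistic regression are examples.

The sequential cost of (\ref{problem}) is well understood. To halve the error, stochastic variance reduced gradient~(SVRG)~\cite{svrg} needs $O(n+\kappa)$ gradients. Its accelerated variants~\cite{katyusha,mig} need $O(n+\sqrt{n\kappa})$, which is optimal~\cite{ws16}. On a multicore system with $p$ threads, one hopes to divide this time by $p$. The threads can all read the data, but they have to coordinate through the shared memory.

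Zhao and Li~\cite{asysvrg} parallelized SVRG with two locking schemes. In consistent reading, both reads and writes of the shared vector take a lock. In inconsistent reading, only writes do. On the dataset rcv1, the speedup of their method AsySVRG stayed below $3$ with either scheme, and reached about $5.8$ on ten threads when the lock was removed. In line with such observations and with Hogwild!~\cite{hogwild}, most work has concentrated on lock-free methods~\cite{reddi,mania,leblond,zsc}. However, their guarantees of linear speedup require sparse data or $\kappa\ll n$. Moreover, all these methods write to the shared memory once per gradient. This leaves two basic questions. How often do the threads really need to use the shared memory? And how much speedup does a lock really allow?

Some known methods communicate less. Mini-batch Katyusha~\cite{katyusha} has linear speedup for $p\le\sqrt n$ if communication is free, but it involves every thread in each of about $\sqrt\kappa$ iterations. DSVRG and its accelerated version DASVRG~\cite{dsvrg} compute full gradients in parallel and run the inner loop on one machine at a time; see also~\cite{mbprox}. Lee et al.~\cite{dsvrg} asked how optimal running time and optimal communication can be obtained together, and gave an answer for $\kappa$ polynomially smaller than $n/p$. Minimax results are known for communication in rounds~\cite{wbss,novoselov}, for data partitioned over a network~\cite{hendrikx}, and for non-convex stochastic problems with limited bandwidth~\cite{tyurin}. They do not determine the speedup for (\ref{problem}) when the data are shared and the lock is the bottleneck.

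In this paper, we answer both questions up to logarithmic factors. Let one access to the shared memory hold the lock for the time of $h$ gradient evaluations. Our contributions are the following, and Table~\ref{compare} compares them with earlier guarantees.
\begin{itemize}
\item We propose multi-rate SVRG~(MrSVRG), in which a thread takes the lock only $O(\log^2p)$ times per pass over the data, on average. With consistent reading, its speedup over the optimal sequential method is $\Omega(\min\{p,\sqrt{n/h}/\log p\})$.
\item Every randomized algorithm has speedup $O(\min\{p,\sqrt{n/h}\})$, even if it communicates adaptively and sends messages of any size. With inconsistent reading this bound grows by at most $\sqrt{\log p}$. For $\kappa\ge n$ and $h=O(1)$, even free communication would improve on MrSVRG by at most a factor $O(\log p)$.
\item Unequal rates of communication are necessary. For $\kappa\ge n$, the best speedup of synchronous and round-robin methods is $(n/h)^{1/3}$ up to logarithmic factors. Furthermore, every predetermined schedule with linear speedup needs $\Omega(\log p)$ accesses per thread and pass.
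\end{itemize}

\begin{table}[htb]
\caption{Cost of reducing the error by a constant factor when $\kappa\ge n$ and $p\le\sqrt n$. The first two rows charge the published guarantees in our model, omitting logarithms. The last column optimizes $p$.}\label{compare}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
method & computing time & accesses & best speedup\\ \hline
mini-batch Katyusha~\cite{katyusha} & $\sqrt{n\kappa}/p$ & $p\sqrt\kappa$ & $1+n^{1/4}/\sqrt h$\\ \hline
DASVRG~\cite{dsvrg} & $\sqrt{n\kappa/p}$ & $p^{3/2}\sqrt{\kappa/n}$ & $(n/h)^{1/4}$\\ \hline
MrSVRG & $\sqrt{n\kappa}/p$ & $p\sqrt{\kappa/n}\,\log^2p$ & $\sqrt{n/h}/\log p$\\ \hline
any round-robin method & & & $O((n/h)^{1/3}\log p)$\\ \hline
any method & & & $O(\sqrt{n/h})$\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the logarithm to base $2$, and $\w_*$ for the minimizer of $f$. Let
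\[
\Delta(\w)=f(\w)-f(\w_*),\qquad D(\ba,\bb)=f(\ba)-f(\bb)-\nabla f(\bb)^T(\ba-\bb).
\]
Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\begin{assumption}\label{smooth}
Every $f_i$ is convex, and its gradient is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{strong}
The average $f$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

Assumption~\ref{smooth} has two standard consequences, which follow from~\cite[Theorem 2.1.5]{nesterov}. The map $\bu\mapsto\bu-\eta\nabla f_i(\bu)$ is non-expansive for $0\le\eta\le2/L$, and
\begin{align}\label{coco}
\frac1n\sum_{i=1}^n\|\nabla f_i(\ba)-\nabla f_i(\bb)\|^2\le2L\,D(\ba,\bb)\qquad\forall\ba,\bb.
\end{align}

\begin{assumption}\label{machine}
There are $p$ threads of equal speed. In one time slot, a thread can do $O(1)$ private vector operations and one \emph{query}, which returns $f_i(\w)$ and $\nabla f_i(\w)$ for any chosen $i$ and $\w$. Threads exchange information only through a shared memory with one lock. An \emph{access} holds the lock for $h$ slots, $1\le h\le n$, and reads or writes $O(1)$ vectors. The lock is granted by a rule that depends only on the past requests, and a waiting thread does nothing. Thread $1$ receives $\w_0$ and returns the output. Every other thread begins with an access.
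\end{assumption}

This models the consistent reading scheme of~\cite{asysvrg}. For inconsistent reading, only writes count as accesses, reading is free, and all threads may start at once.

Given $n,L,\mu$, we call an algorithm \emph{$\epsilon$-accurate} if its output satisfies $\EB\Delta(\hat\w)\le\epsilon\Delta(\w_0)$ in every dimension and for every problem that satisfies Assumptions~\ref{smooth} and~\ref{strong}. We use $T$ and $C$ to denote its worst-case number of slots and total number of accesses. Its \emph{speedup} is $T_1/T$, where $T_1$ is the optimal time for one thread. We have $T_1=O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ and, for $\kappa\ge6$ and $\epsilon\le1/400$, $T_1=\Omega(n+\sqrt{n\kappa}\log\frac1\epsilon)$. These bounds go back to~\cite{katyusha,ws16}, and they are also the case $p=1$ of our theorems. Our statements about speedup refer to the cases in which they agree: $\epsilon$ is a constant, or $\kappa\ge n$ and $\epsilon$ is arbitrary.

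\section{Algorithm}\label{sec:alg}
MrSVRG has one \emph{leader} and many \emph{helpers}. The leader runs short SVRG inner loops, which we call \emph{ticks}. A tick is far too short for a full gradient to be computed. Hence, the helpers estimate it from a hierarchy of snapshots. A few helpers work on recent snapshots and communicate often, while many helpers work on old snapshots and communicate rarely.

Let $p\le\sqrt n$. We set
\begin{gather*}
J=\lfloor\log p\rfloor,\qquad M=\lceil n/4^J\rceil,\qquad \eta=\frac1{1400L},\\
\theta=\min\{\tfrac12,\sqrt{\eta\mu M}\},\qquad N=\lceil11/\theta\rceil.
\end{gather*}
The hierarchy has levels $j=0,\ldots,J$, with parameters
\[
a_j=\min\{J+1,(J+1-j)^2\},\qquad \lambda_j=\frac1{6a_j2^j}~~(j\ge1),\qquad \lambda_0=1-\sum_{j=1}^J\lambda_j.
\]
Since $\sum_j1/a_j\le1+\pi^2/6<3$ and $a_j$ is non-increasing, we have
\begin{align}\label{weights}
\lambda_0\ge\frac34,\qquad\sum_{j=0}^J2^j\lambda_j\le\frac32,\qquad\min\{\lambda_j,\lambda_{j+1}\}\ge\frac1{12a_j2^j}\quad(j<J).
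\end{align}

The method is listed in Algorithm~\ref{alg}. Outer iteration $t$ starts from $\w_t$ and consists of ticks $s=0,\ldots,N-1$. Tick $s$ produces a vector $\y_s$, and we put $\y_s=\w_t$ for $s<0$. It uses the following quantities.
\begin{itemize}
\item \emph{Snapshots.} Block $b$ of level $j$ consists of the ticks with $\lfloor s/2^j\rfloor=b$. Let $\bar\y_{j,b}$ be the average of $\y_s$ over this block. The snapshots of tick $s$ and their mixture are
\[
\tw_{j,s}=\bar\y_{j,\lfloor s/2^j\rfloor-3},\qquad\bar\w_s=\sum_{j=0}^J\lambda_j\tw_{j,s}.
\]
\item \emph{Mini-batches.} For $j<J$, both $\tw_{j,s}$ and $\tw_{j+1,s}$ are constant on block $b$ of level $j$. The helpers of this level form groups $r=0,\ldots,2^j$, where group $r$ has $\lceil a_j2^{j-r}\rceil$ members. For each block, every member draws $2^jM$ independent uniform indices. Let $\bphi^r_{j,b}$ be the average of $\nabla f_i(\tw_{j,s})-\nabla f_i(\tw_{j+1,s})$ over the indices of group $r$. Level $J$ has $2^J$ helpers, which compute $\nabla f(\tw_{J,s})$ exactly, using at most $2^jM$ indices each.
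\item \emph{Gradient estimate.} At tick $s$, the leader draws independent coins $\chi_{j,s}\in\{0,1\}$ with mean $2^{-j}$ and forms
\begin{align}\label{def:g}
\g_s=\nabla f(\tw_{J,s})+\sum_{j=0}^{J-1}\Big[\bphi^0_{j,b_j}+2^j\chi_{j,s}\big(\bphi^{r_j}_{j,b_j}-\bphi^0_{j,b_j}\big)\Big].
\end{align}
Here $b_j=\lfloor s/2^j\rfloor$, and $r_j$ is one plus the sum of $\chi_{j,s'}$ over the earlier ticks $s'$ of that block.
\end{itemize}

\begin{algorithm}[!htb]
\caption{MrSVRG}\label{alg}
\begin{algorithmic}
\FOR{$t=0,1,2,\ldots$}
\STATE Compute $\nabla f(\w_t)$ with all threads, and set $\z_0=\w_t$;
\FOR{$s=0$ to $N-1$}
\STATE \textbf{Lock phase}: the leader and the helpers that are due make their accesses;
\STATE \textbf{Computing phase}: every helper processes up to $M$ indices, and the leader does:
\STATE Form $\bar\w_s$ and $\g_s$, and set $\bu_0=\theta\z_s+(1-\theta)\bar\w_s$;
\FOR{$m=0$ to $M-1$}
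\STATE Draw $i_m$ uniformly and set $\bv_m=\nabla f_{i_m}(\bu_m)-\nabla f_{i_m}(\tw_{0,s})+\g_s$;
\STATE $\bu_{m+1}=\bu_m-\eta\bv_m$;
\ENDFOR
\STATE $\y_s=\frac1M\sum_{m=1}^M\bu_m$ and $\z_{s+1}=\z_s+(\bu_M-\bu_0)/\theta$;
\ENDFOR
\STATE $\w_{t+1}=\frac1N\sum_{s=0}^{N-1}\bar\w_s$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Level $j$ has at most $2a_j2^j+2^j+1\le4a_j2^j$ helpers. We give each of them an offset in $\{0,\ldots,2^j-1\}$, with at most $4a_j$ helpers per offset. A helper is \emph{due} when $s$ equals its offset modulo $2^j$. The lock phase of tick $s$ has three steps:
\begin{enumerate}
\item The leader publishes the block averages completed by tick $s-1$.
\item Every due helper makes one access. Suppose that its level is $j$ and that $s$ lies in block $b$. It adds its result for block $b+1$ to the sum of its group, and reads the snapshots for block $b+2$. These are $\bar\y_{j,b-1}$ and, if $j<J$, $\bar\y_{j+1,\lfloor b/2\rfloor-2}$, which have already been published.
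\item The leader reads the at most $2J+1$ vectors in (\ref{def:g}).
\end{enumerate}
A helper has $2^j$ computing phases between two accesses, so every result is delivered before its block begins. Blocks $0$ and $1$ need no results: their snapshots equal $\w_t$, so the differences are zero and the full gradient is known. Work that is unfinished after tick $N-1$ is discarded.

The total number of helpers is at most $4\cdot2^J\sum_{l\ge0}(l+1)^22^{-l}\le48p$. Hence, each thread plays at most $49$ roles, which costs a constant factor in time. Thread $1$ plays the leader. If $p=1$, no access is needed.

Nested snapshots were used for sequential non-convex problems by Zhou, Xu and Gu~\cite{snvrg}. The pull towards a snapshot is the momentum of Katyusha~\cite{katyusha} and MiG~\cite{mig}. A mixture of old iterates over several time scales appears in the primal-dual method of Zhang and Jaillet~\cite{zj}. The rare and inflated correction in (\ref{def:g}) is a control variate of the kind used in SAGA~\cite{saga}. Here it removes the bias caused by reusing one mini-batch for many ticks.

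\section{Convergence Analysis}
We fix an outer iteration and condition on $\w_t$. Let $\FM_s$ be generated by the coins and indices that the leader has used before tick $s$, directly or through $\g_{s'}$ with $s'<s$, and by the indices of the current vectors $\bphi^0_{j,b_j}$. A vector $\bphi^r_{j,b}$ with $r\ge1$ counts as used only when its coin equals $1$. Then $\z_s$, the snapshots $\tw_{j,s}$ and the numbers $r_j$ are $\FM_s$-measurable. Define
\[
\bxi_s=\g_s-\nabla f(\tw_{0,s}),\qquad R_s(\bu)=\sum_{j=0}^J\lambda_jD(\tw_{j,s},\bu),\qquad A_s=\sum_{j=0}^J\lambda_j\Delta(\tw_{j,s}).
\]
The first lemma shows that $\g_s$ is unbiased, although the iterates depend on the mini-batches that are being reused.

\begin{lemma}\label{lem:var}
We have $\EB[\bxi_s|\FM_s]=\0$. For every random vector $\bu$ determined by the run,
\[
M\,\EB\|\bxi_s\|^2\le672L\,\EB R_s(\bu).
\]
\end{lemma}
\begin{proof}
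Let $\bm\varepsilon^r_j=\bphi^r_{j,b_j}-\nabla f(\tw_{j,s})+\nabla f(\tw_{j+1,s})$. The exact differences telescope, so
\[
\bxi_s=\sum_{j<J}\bxi_{j,s},\qquad\bxi_{j,s}=(1-2^j\chi_{j,s})\bm\varepsilon^0_j+2^j\chi_{j,s}\bm\varepsilon^{r_j}_j.
\]
Given $\FM_s$, the coins $\chi_{j,s}$ and the indices of the groups $r_j$ are unused and independent. Hence, the $\bxi_{j,s}$ are conditionally independent with mean zero. Put
\[
B_j=a_j4^jM,\qquad V_j=\frac1n\sum_{i=1}^n\|\nabla f_i(\tw_{j,s})-\nabla f_i(\tw_{j+1,s})\|^2.
\]
Group $r$ has at least $2^{-r}B_j$ indices, and $\EB(1-2^j\chi_{j,s})^2=2^j-1$. Therefore,
\[
\EB[\|\bxi_{j,s}\|^2|\FM_s]\le2^j\big(\|\bm\varepsilon^0_j\|^2+2^{r_j}V_j/B_j\big).
\]
The two snapshots in $V_j$ are determined before block $b_j$ begins. They are independent of the indices of group $0$ and of the coins in this block. Thus $\EB\|\bm\varepsilon^0_j\|^2\le\EB V_j/B_j$, and
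\[
\EB[2^{r_j}V_j]\le2(1+2^{-j})^{2^j}\,\EB V_j\le2e\,\EB V_j.
\]
By (\ref{coco}), $V_j\le4L(D(\tw_{j,s},\bu)+D(\tw_{j+1,s},\bu))$ holds pointwise for every $\bu$. Using $1+2e<7$ and (\ref{weights}), we get
\[
M\,\EB\|\bxi_{j,s}\|^2\le\frac{7\,\EB V_j}{a_j2^j}\le336L\,\EB\big[\lambda_jD(\tw_{j,s},\bu)+\lambda_{j+1}D(\tw_{j+1,s},\bu)\big].
\]
Summing over $j$ gives the result.
\end{proof}

The error $\bxi_s$ stays fixed during a tick, so the inner steps are still biased. We control this bias by comparing two runs, as in the stability analysis of~\cite{hrs}.

\begin{lemma}\label{lem:tick}
Let $Z_s=\frac{\theta^2}{2\eta M}\|\z_s-\w_*\|^2$. Then
\[
\EB[\Delta(\y_s)+Z_{s+1}]\le\EB[(1-\theta)A_s+Z_s].
\]
\end{lemma}
\begin{proof}
Let $\bc=\theta\w_*+(1-\theta)\bar\w_s$, so that
\begin{align}\label{ends}
\bu_0-\bc=\theta(\z_s-\w_*),\qquad\bu_M-\bc=\theta(\z_{s+1}-\w_*).
\end{align}
The linearization of $f$ at $\bu_m$ is at most $f(\w_*)$ at $\w_*$, and it equals $f(\tw_{j,s})-D(\tw_{j,s},\bu_m)$ at $\tw_{j,s}$. Hence, it is at most $f(\w_*)+(1-\theta)(A_s-R_s(\bu_m))$ at $\bc$. By smoothness,
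\[
\Delta(\bu_{m+1})\le(1-\theta)(A_s-R_s(\bu_m))+\nabla f(\bu_m)^T(\bu_{m+1}-\bc)+\frac L2\|\bu_{m+1}-\bu_m\|^2.
\]
Write $\bv_m=\nabla f(\bu_m)+\bzeta_m+\bxi_s$. The update rule and Young's inequality give
\begin{gather*}
2\eta\,\bv_m^T(\bu_{m+1}-\bc)=\|\bu_m-\bc\|^2-\|\bu_{m+1}-\bc\|^2-\|\bu_{m+1}-\bu_m\|^2,\\
-(\bzeta_m+\bxi_s)^T(\bu_{m+1}-\bu_m)\le\eta\|\bzeta_m+\bxi_s\|^2+\frac1{4\eta}\|\bu_{m+1}-\bu_m\|^2.
\end{gather*}
Since $L/2\le1/(4\eta)$, we obtain
\begin{align}\label{step}
\Delta(\bu_{m+1})\le{}&(1-\theta)(A_s-R_s(\bu_m))+\frac{\|\bu_m-\bc\|^2-\|\bu_{m+1}-\bc\|^2}{2\eta}\nonumber\\
&+\eta\|\bzeta_m+\bxi_s\|^2-(\bzeta_m+\bxi_s)^T(\bu_m-\bc).
\end{align}
Over the choice of $i_m$, the vector $\bzeta_m$ has mean zero. By (\ref{coco}) and (\ref{weights}), its second moment is at most $2LD(\tw_{0,s},\bu_m)\le3LR_s(\bu_m)$.

Let $\bu'_m$ be the inner iterates obtained from the same $\bu_0$ and the same indices when $\g_s$ is replaced by $\nabla f(\tw_{0,s})$. Non-expansiveness gives $\|\bu_m-\bu'_m\|\le m\eta\|\bxi_s\|$. Given $\FM_s$, the vector $\bu'_m-\bc$ is independent of $\bxi_s$. By Lemma~\ref{lem:var},
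\[
-\EB\,\bxi_s^T(\bu_m-\bc)=-\EB\,\bxi_s^T(\bu_m-\bu'_m)\le m\eta\,\EB\|\bxi_s\|^2.
\]
Using $m+1\le M$ and Lemma~\ref{lem:var} with $\bu=\bu_m$, the second line of (\ref{step}) has expectation at most
\[
3\eta L\,\EB R_s(\bu_m)+\eta M\,\EB\|\bxi_s\|^2\le675\eta L\,\EB R_s(\bu_m)\le(1-\theta)\EB R_s(\bu_m).
\]
This is cancelled by the first line. We average (\ref{step}) over $m$, and use (\ref{ends}) and the convexity of $f$.
\end{proof}

These lemmas lead to the following results. The proofs of all theorems are in the appendix.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{smooth} and~\ref{strong}, MrSVRG satisfies
\[
\EB(f(\w_{t+1})-f(\w_*))\le\tfrac12\,\EB(f(\w_t)-f(\w_*)).
\]
\end{theorem}

\begin{theorem}\label{thm:time}
Let Assumptions~\ref{smooth},~\ref{strong} and~\ref{machine} hold. For $p\le\sqrt n$, one outer iteration of MrSVRG makes
\[
C_1=O\big(p+p\sqrt{\kappa/n}\,\log^2(2p)\big)
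\]
accesses and takes $O((n+\sqrt{n\kappa})/p+hC_1)$ slots. Consequently, for every $p$ and $\epsilon\le1/2$, running it on $p'=\max\{1,\min\{p,\lfloor\sqrt{n/h}/\log(2p)\rfloor\}\}$ threads gives an $\epsilon$-accurate algorithm with
\[
T=O\Big(\frac{n+\sqrt{n\kappa}}{p'}\log\frac1\epsilon\Big).
\]
\end{theorem}

\textbf{Remark}: Equal speeds are needed only for the time bound. If threads wait for vectors that are not ready, the iterates do not depend on the speeds, and Theorem~\ref{thm:conv} still holds.

\section{Lower Bounds}
In this section, $\kappa\ge6$, $\epsilon\le1/400$, and
\[
\Gamma=\sqrt\kappa\,\ln(1/\epsilon).
\]
By scaling and translation, we take $\mu=1$, $L=\kappa$ and $\w_0=\0$. We give the algorithms extra power. The threads share a random seed and may compute any measurable function of what they have seen. An access takes effect at the instant when it begins: the thread copies its whole history to the shared memory and sees the whole memory. With inconsistent reading, all threads see the whole memory at all times.

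\subsection{Hard Instances}
We use the chain of Nesterov~\cite{nesterov}, hidden by a random rotation and a flat region as in~\cite{ws16}. Making the next link of a chain hard to find is an idea from~\cite{dsvrg,arjevani,wbss}. The main new point is to charge progress to individual accesses, and to the gaps between them, instead of rounds.

Fix $G$ disjoint \emph{classes} in $\{1,\ldots,n\}$, each of size $\lfloor n/G\rfloor$. There are $H$ chains with $K>pT$ links each, and every link $(c,k)$ has one class as its \emph{owner}. We use two choices:
\begin{itemize}
\item \emph{Instance I}: $H=1$, $1\le G\le n$, and the owners are independent and uniform.
\item \emph{Instance II}: $H=G=n$, and the class $\{c\}$ owns all links of chain $c$.
\end{itemize}
Let $\{\be_{c,k}\}$ be a uniformly random orthonormal system in $\RB^d$. Write $w_{c,k}=\be_{c,k}^T\w$ and $\rho(\w)=\sqrt{1+\|\w\|^2}$. For $\delta>0$, define
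\begin{gather*}
\psi_{c,1}(\w)=-w_{c,1},\qquad\psi_{c,k}(\w)=\tfrac12\big(w_{c,k-1}-w_{c,k}-\delta\rho(\w)\big)_+^2\quad(k\ge2),\\
f_i(\w)=\|\w\|^2+\frac\kappa8\sum_{(c,k):~i\text{ is in the owner of }(c,k)}\psi_{c,k}(\w).
\end{gather*}
Then $f(\w)=\|\w\|^2+\gamma\sum_{c,k}\psi_{c,k}(\w)$, where $\gamma=\kappa\lfloor n/G\rfloor/(8n)\ge\kappa/(16G)$. Given a vector of \emph{depths} $(\ell_1,\ldots,\ell_H)$, we call $\w$ \emph{blind} if $|w_{c,k}|\le\delta\rho(\w)/2$ whenever $k>\ell_c$.

\begin{lemma}\label{lem:gap}
Fix an integer $\ell\ge0$. Let $K$ be large enough and then $\delta$ small enough, independently of $d$, the directions and the owners. Then every $f_i$ is $1$-strongly convex and $\kappa$-smooth. If $\w$ is blind and at least half of the depths are at most $\ell$, then
\[
\Delta(\w)\ge\tfrac15\exp\big(-12\ell\sqrt{G/\kappa}\big)\Delta(\0).
\]
\end{lemma}
\begin{proof}
For $k\ge2$, let $\sigma=w_{c,k-1}-w_{c,k}-\delta\rho(\w)$. The function $\psi_{c,k}$ has a locally Lipschitz gradient. On a line with unit direction $\bv$, its second derivative is almost everywhere
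\[
{\bf 1}_{\{\sigma>0\}}\big(v_{c,k-1}-v_{c,k}-\delta\nabla\rho^T\bv\big)^2-\delta\sigma_+\,\bv^T\nabla^2\rho\,\bv.
\]
We have $\|\nabla\rho\|\le1$, $0\le\bv^T\nabla^2\rho\,\bv\le1/\rho$ and $\sigma_+\le2\rho$. Hence, the sum over any set of links lies between $-2\delta HK$ and $(2+\delta\sqrt{HK})^2$. For small $\delta$, the second derivative of $f_i$ lies in $[1,2+5\kappa/8]\subseteq[1,\kappa]$.

Next, consider $\delta=0$. Apart from the squared norm of the part of $\w$ orthogonal to all $\be_{c,k}$, the function $f$ is a sum of $H$ copies of
\[
F(\x)=\|\x\|^2-\gamma x_1+\frac\gamma2\sum_{k=2}^K(x_{k-1}-x_k)_+^2.
\]
Let $q\in(0,1)$ solve $\gamma(1-q)^2=2q$, and put
\[
x^*_k=\frac{q^k+q^{2K+1-k}}{(1-q)(1-q^{2K})},\qquad0\le k\le K+1.
\]
This sequence is non-increasing. It satisfies $\gamma(x^*_{k-1}-2x^*_k+x^*_{k+1})=2x^*_k$, $x^*_0-x^*_1=1$ and $x^*_{K+1}=x^*_K$. Thus $\x^*=(x^*_1,\ldots,x^*_K)$ minimizes $F$, and $F(\0)-F(\x^*)=\gamma x_1^*/2$. If $x_k=0$ for all $k>\ell$, then $2$-strong convexity gives
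\[
\frac{F(\x)-F(\x^*)}{F(\0)-F(\x^*)}\ge\frac{\sum_{\ell<k\le K}(x_k^*)^2}{\gamma x_1^*/2}~\longrightarrow~\frac{q^{2\ell}}{1+q}>\frac{q^{2\ell}}2\qquad(K\to\infty).
\]
For large $K$ and $\delta=0$, we therefore have $\Delta(\w)\ge\frac14q^{2\ell}\Delta(\0)$. Also,
\[
\ln(1/q)\le(1-q)/\sqrt q=\sqrt{2/\gamma}\le6\sqrt{G/\kappa}.
\]

Finally, let $\delta>0$. Outside the ball $\|\w\|\le\gamma\sqrt H$ we have $f(\w)>0=f(\0)$. So the claim holds there, and the minimizer lies in the ball. Inside the ball, replacing $\delta$ by $0$ and setting the coordinates $w_{c,k}$ with $k>\ell_c$ of a blind point to $0$ changes $f$ by at most a constant times $\delta$. The same is true for the minimum value, and the constant depends only on $\gamma,H,K$. For small $\delta$, the factor $\frac14$ is reduced to no less than $\frac15$.
\end{proof}

We now define the \emph{ideal run} of an algorithm. Every thread and the shared memory carry a vector of depths, initially zero. When a thread queries $f_i$, each of its depths $\ell_c$ increases by one if $i$ is in the owner of $(c,\ell_c+1)$. The query is then answered with all links beyond the new depths deleted from $f_i$. Whenever the memory receives a history, or a thread sees the memory, the receiver takes the coordinate-wise maximum of the two vectors of depths. The run is cut off after $T$ slots or before access $C+1$, with output $\0$ if none has been produced.

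\begin{lemma}\label{lem:hide}
Consider an $\epsilon$-accurate algorithm and a real number $\ell\ge0$. Suppose that for all $K,\delta,d$, with probability at least $1/2$, thread $1$ ends the ideal run with at least half of its depths at most $\ell$. Then $\lfloor\ell\rfloor\ge\Gamma/(24\sqrt G)$.
\end{lemma}
\begin{proof}
Choose $K$ and $\delta$ by Lemma~\ref{lem:gap} for $\lfloor\ell\rfloor$. Suppose a query point is blind for the depths of its thread before the query. Then the links with $k\ge\ell_c+2$ vanish at this point, together with their gradients. Link $(c,\ell_c+1)$ is either kept or absent from $f_i$. Hence, the ideal answer is the true answer. If all query points of the ideal run are blind, the ideal run is the true run.

Fix the seed. The \emph{trace} of a run lists the times, order and threads of all actions, and the queried indices. The number of possible traces and assignments of owners is finite and does not depend on $d$. Fix one of each; this determines all depths. Replay the threads along this trace with ideal answers, setting the later points of a thread to $\0$ if its program departs from the trace. By induction, the history of a thread with depths $(\ell_c)$ is a function of $\{\be_{c,k}:k\le\ell_c\}$ only, and so is its next point $\w$. Given these directions, every other $\be_{c,k}$ is uniform on the unit sphere of a subspace of dimension at least $d-HK$. By Chebyshev's inequality,
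\[
\Pr\big[|w_{c,k}|>\delta\rho(\w)/2\big]\le\frac4{\delta^2(d-HK)}.
\]
Take a union bound over traces, owners, points and links. For large $d$, with probability at least $3/4$, all query points and the output of the ideal run are blind.

Thus Lemma~\ref{lem:gap} applies to the true output with probability at least $1/4$. Since $\Delta(\0)$ is not random, we get $\epsilon\ge\frac1{20}\exp(-12\lfloor\ell\rfloor\sqrt{G/\kappa})$. The claim follows from $\ln\frac1{20\epsilon}\ge\frac12\ln\frac1\epsilon$.
\end{proof}

For Instance I, let $P_{\rm end}$ be the largest depth at the end of the ideal run. By Markov's inequality and Lemma~\ref{lem:hide},
\begin{align}\label{markov}
\EB P_{\rm end}\le\Pi\text{ for all }K,\delta,d\qquad\Longrightarrow\qquad\Pi\ge\frac\Gamma{48\sqrt G}.
\end{align}
We bound $P_{\rm end}$ with the following lemma, in which the seed and the directions are fixed.

\begin{lemma}\label{lem:search}
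Stop the ideal run on Instance I at a stage determined by its past, and let $P$ be the largest depth. Condition on this past and on the owners of links $1,\ldots,P+1$. Continue with any sequence of queries and accesses, each determined by the earlier outcomes. Let $X(\tau)$ be the largest depth after $\tau$ more queries, or at the end if there are fewer. Then
\[
\Pr[X(\tau)\ge P+1+l]\le(\tau/G)^l\quad(l\ge1),
\]
and $Y=\sup_{\tau\ge0}(X(\tau)-P-6\tau/G)$ satisfies $Y\ge0$ and $\EB e^Y\le5$.
\end{lemma}
\begin{proof}
For $l\ge1$, let $\nu_l$ be the number of queries needed to raise the largest depth from $P+l$ to $P+l+1$, with $\nu_l=\infty$ if this never happens. When depth $P+l$ is first reached, the owner of link $P+l+1$ has not been examined, so it is still uniform. Consider the continuation in which all tests of this owner fail. It does not depend on the owner. The event $\nu_l=k$ requires the owner to contain the index of its $k^{th}$ query. Hence, this event has conditional probability at most $1/G$ for every finite $k$.

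If $X(\tau)\ge P+1+l$, then $\nu_1+\cdots+\nu_l\le\tau$, which gives the first claim. Moreover, the conditional mean of $e^{-6\nu_l/G}$ is at most $\frac1G\sum_{k\ge1}e^{-6k/G}\le\frac16$. Therefore,
\[
\EB e^Y\le\sum_{l\ge0}\EB\,e^{1+l-6(\nu_1+\cdots+\nu_l)/G}\le e\sum_{l\ge0}(e/6)^l<5.
\]
Taking $\tau=0$ shows $Y\ge0$.
\end{proof}

\subsection{Consistent and Inconsistent Reading}
Our first lower bound allows the threads to decide adaptively when to communicate.

\begin{theorem}\label{thm:lower}
Let $\beta=2$ for consistent reading and $\beta=2+\ln p$ for inconsistent reading. Even if accesses take no time, every $\epsilon$-accurate randomized algorithm satisfies
\begin{gather}
T\ge\frac\Gamma{48},\qquad\min\{p,C+1\}\,T\ge\max\Big\{\frac n2,\frac{\sqrt n\,\Gamma}{48}\Big\},\label{low1}\\
\beta(C+1)T=\Omega(\Gamma^2)\qquad\text{if }T\le\sqrt n\,\Gamma/576.\label{low2}
\end{gather}
If every access holds the lock for $h$ slots, $1\le h\le n$, then
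\begin{align}\label{low3}
T=\Omega\bigg(\frac{n+\sqrt{n\kappa}\,\ln(1/\epsilon)}{\min\{p,\sqrt{\beta n/h}\}}\bigg).
\end{align}
\end{theorem}

\textbf{Remark}: Take consistent reading and a constant $\epsilon$. By (\ref{low1}) and (\ref{low2}), any algorithm whose speedup exceeds a large constant has $TC=\Omega(n+\kappa)$. By Theorem~\ref{thm:time}, the product of the computing time and the number of accesses of MrSVRG is $O((n+\kappa)\log^2(2p))$ for every $p\le\sqrt n$. Furthermore, for $\kappa\ge n$, (\ref{low1}) bounds the speedup by $O(\min\{p,\sqrt n\})$ even with free communication. So when $h=O(1)$, removing the lock gains at most a factor $O(\log(2p))$ in the worst case.

\subsection{Fixed Schedules}
We now consider consistent reading with a \emph{fixed schedule}, which means that the times and threads of all accesses depend only on $n,L,\mu,\epsilon,p,h$. MrSVRG has a fixed schedule once its phases are padded to their maximal lengths. A fixed schedule is \emph{round-robin} if all $p$ threads make accesses and do so in a fixed cyclic order, as in~\cite{slow}. This includes synchronous methods in which every thread takes part in every communication round, with any local work in between. Such a round is one cycle of writes followed by one cycle of reads.

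A \emph{gap} is the time between the beginnings of two consecutive accesses of the same thread. Let $U(\tau)$ be the total length of all gaps shorter than $\tau$.

\begin{lemma}\label{lem:window}
For an $\epsilon$-accurate algorithm with a fixed schedule, and integers $\tau\ge1$ and $2\tau\le G\le n$,
\[
\Big(8+\frac{2\ln p}{\ln(G/\tau)}\Big)\Big\lceil\frac T\tau\Big\rceil+\frac{6U(\tau)}G\ge\frac\Gamma{48\sqrt G}.
\]
\end{lemma}
\begin{proof}
Use Instance I and divide time into half-open windows of $\tau$ slots. Within a window, call a query \emph{early} if its thread has made no access in the window yet. Call it \emph{middle} if it lies between two such accesses, and \emph{late} otherwise. Early queries receive no information within the window, and late queries send none. Since the schedule is fixed, we get the same run by executing first all early queries, then the accesses and middle queries in their order, and then all late queries.

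Apply Lemma~\ref{lem:search} to the early queries of each thread separately, and take a union bound. The expected increase of the largest depth in this stage is at most
\[
1+\sum_{l\ge1}\min\{1,p(\tau/G)^l\}\le3+\frac{\ln p}{\ln(G/\tau)}.
\]
The same bound holds for the late stage. If the gaps contained in the window have total length $U'$, there are at most $U'$ middle queries. Apply Lemma~\ref{lem:search} to them as one sequence. The expected increase is at most $\ln5+6U'/G\le2+6U'/G$. The numbers $U'$ add up to at most $U(\tau)$. Summing over the windows and using (\ref{markov}) completes the proof.
\end{proof}

\begin{theorem}\label{thm:fixed}
Consider an $\epsilon$-accurate algorithm with consistent reading and a fixed schedule, and let $\kappa\ge n\ge2$.
\begin{itemize}
\item[(a)] If the schedule is round-robin, then
\[
T=\Omega\Big(\frac{\sqrt n\,\Gamma}{(n/h)^{1/3}\log(2p)}\Big).
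\]
\item[(b)] If $p$ exceeds an absolute constant and $T\le\Gamma\sqrt{n/p}$, then $TC=\Omega(\Gamma^2\log p)$.
\end{itemize}
\end{theorem}

\textbf{Remark}: The exponent $1/3$ in (a) is exact. A lock phase of MrSVRG can be carried out in $O(\log(2p))$ round-robin cycles. A tick then takes $O(M+hp\log(2p))$ slots, so the speedup is linear as long as $p^3\log(2p)\le n/h$. Synchronous methods are known to be nearly optimal in several models of unequal computing speeds~\cite{begunov}. With a lock, they lose a factor of about $(n/h)^{1/6}$ even on identical threads. For (b), note that an algorithm with linear speedup has $T=O(\sqrt n\,\Gamma/p)$ and makes $O(\Gamma/\sqrt n)$ passes over the data. It therefore needs $\Omega(\log p)$ accesses per thread and pass, on average.

\section{Conclusion}
We have shown that the best speedup for problem (\ref{problem}) with a single lock is $\min\{p,\sqrt{n/h}\}$ up to a logarithmic factor, and that MrSVRG attains it. On ill-conditioned problems, no synchronous or round-robin method does. We have not determined the exact logarithm: for fixed schedules and $\kappa\ge n$, the number of accesses per thread and pass needed for linear speedup lies between $\log p$ and $\log^2p$. The lower bounds are worst-case results in high dimension. The constants of MrSVRG are not optimized, and we have not evaluated it experimentally.

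\newpage
\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Condition on $\w_t$ and fix a level $j$. In blocks $0,1,2$, the snapshot is $\w_t$. A block $b\ge3$ contributes at most $2^j\Delta(\bar\y_{j,b-3})$ to $\sum_{s<N}\Delta(\tw_{j,s})$. By convexity, this is at most the sum of $\Delta(\y_s)$ over block $b-3$. Hence,
\[
\sum_{s=0}^{N-1}\Delta(\tw_{j,s})\le3\cdot2^j\Delta(\w_t)+\sum_{s=0}^{N-1}\Delta(\y_s).
\]
We multiply by $\lambda_j$, sum over $j$, and use (\ref{weights}) and Lemma~\ref{lem:tick}:
\[
\sum_{s=0}^{N-1}\EB A_s\le\frac92\Delta(\w_t)+\sum_{s=0}^{N-1}\EB\Delta(\y_s)\le\frac92\Delta(\w_t)+Z_0+(1-\theta)\sum_{s=0}^{N-1}\EB A_s.
\]
Strong convexity and $\theta^2\le\eta\mu M$ give $Z_0\le\frac\mu2\|\w_t-\w_*\|^2\le\Delta(\w_t)$. By convexity again,
\[
\EB\Delta(\w_{t+1})\le\frac1N\sum_{s=0}^{N-1}\EB A_s\le\frac{11}{2\theta N}\Delta(\w_t)\le\frac12\Delta(\w_t).\qedhere
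\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Since $p/2<2^J\le p\le\sqrt n$, we have $n/p^2\le M\le5n/p^2$. Hence,
\[
N=O\big(1+\sqrt{\kappa/M}\big)=O\big(1+p\sqrt{\kappa/n}\big),\qquad NM=O\big((n+\sqrt{n\kappa})/p\big).
\]
The gradient $\nabla f(\w_t)$ needs $O(p)$ accesses and $O(n/p)$ further slots. A lock phase has $O(J+1)$ accesses of the leader and at most $\sum_j4a_j\le4(J+1)^2$ accesses of helpers. A computing phase takes $O(M+J)$ slots. Here $O(J)$ vector operations are used to form $\bar\w_s$ and $\g_s$ and to update the block averages, and their time is dominated by that of the lock phase. Thus
\[
C_1=O\big(p+N\log^2(2p)\big)=O\big(p+p\sqrt{\kappa/n}\,\log^2(2p)\big),
\]
where we used $\log^2(2p)=O(p)$. The time bound for one outer iteration follows.

Now use $p'\le\sqrt n$ threads. If $p'=1$, there is no access. Otherwise $h(p')^2\log^2(2p)\le n$, and so
\[
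hC_1=O\Big(hp'\log^2(2p)\,\frac{n+\sqrt{n\kappa}}n\Big)=O\Big(\frac{n+\sqrt{n\kappa}}{p'}\Big).
\]
By Theorem~\ref{thm:conv}, $\lceil\log(1/\epsilon)\rceil$ outer iterations are enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On Instance I, the largest depth grows by at most one per slot. So (\ref{markov}) with $G=1$ gives $T\ge\Gamma/48$.

On Instance II, consider thread $1$ and the threads that make an access. There are at most $\min\{p,C+1\}$ of them, and no other thread passes its depths on. Take the coordinate-wise maximum of their depths. The sum of its entries grows only through their queries, and by at most one per query. Hence, it is at most $Q=\min\{p,C+1\}T$, and at least half of the final depths of thread $1$ are at most $2Q/n$. Lemma~\ref{lem:hide} gives
\[
\lfloor2Q/n\rfloor\ge\Gamma/(24\sqrt n)>0.
\]
Thus $Q\ge n/2$ and $Q\ge\sqrt n\,\Gamma/48$, which proves (\ref{low1}).

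We return to Instance I with any $G$. Let event $0$ be the start, and let event $k\ge1$ be the $k^{th}$ access. Denote the time of event $k$ by $t_k$ and the largest depth at that event by $P_k$. With consistent reading, event $k$ \emph{concerns} the accessing thread, and event $0$ concerns thread $1$. With inconsistent reading, every event concerns all threads.

For each concerned thread, consider the continuation in which it runs alone and no further access takes place. Lemma~\ref{lem:search} gives a variable $Y$ for this continuation. Let $Y_k$ be the maximum of these variables, with $Y_k=0$ if event $k$ does not occur. By Jensen's inequality, $\EB Y_k\le\ln5$ with consistent reading, and $\EB Y_k\le\ln(5p)$ with inconsistent reading. In both cases, $\EB Y_k\le\beta$.

A thread follows this continuation until the next event that concerns it. So if $k$ is the last event that has concerned it, its depth at time $t$ is at most $P_k+Y_k+6(t-t_k)/G$. Accesses do not increase the largest depth, and every $Y_k$ is non-negative. By induction, $P_k\le6t_k/G+\sum_{k'<k}Y_{k'}$, and in the same way $P_{\rm end}\le6T/G+\sum_{k=0}^CY_k$. Now (\ref{markov}) gives
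\begin{align}\label{master}
\beta(C+1)+\frac{6T}G\ge\frac\Gamma{48\sqrt G},\qquad G=1,\ldots,n.
\end{align}

For (\ref{low2}), take $G=\lceil(576T/\Gamma)^2\rceil\le n$. Then $6T/G$ is at most half of the right side of (\ref{master}). Since $T\ge\Gamma/48$, we have $\sqrt G=O(T/\Gamma)$. Hence, $\beta(C+1)=\Omega(\Gamma^2/T)$.

For (\ref{low3}), the lock gives $C\le T/h$. If $T<h$, then $C=0$ and (\ref{low1}) implies the claim. Otherwise, $C+1\le2T/h$, and (\ref{low1}) gives
\[
T=\Omega\big((n+\sqrt n\,\Gamma)/p\big),\qquad T\ge\sqrt{hn}/2.
\]
It remains to show $T=\Omega(\Gamma\sqrt{h/\beta})$. If $h<\beta$, this follows from $T\ge\Gamma/48$. If $h\ge\beta$, take $G=\lceil h/\beta\rceil\le2h/\beta\le n$. Then (\ref{master}) gives $8\beta T/h\ge\Gamma/(48\sqrt{2h/\beta})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) In a round-robin schedule, $T\ge hp$ and every gap is at least $hp$. Take $\tau=\min\{hp,\lfloor n/2\rfloor\}$ and $G=2\tau$. Then $U(\tau)=0$ and $\lceil T/\tau\rceil\le2T/\tau$. Lemma~\ref{lem:window} gives
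\[
T=\Omega\big(\Gamma\sqrt\tau/\log(2p)\big).
\]
If $\tau=\lfloor n/2\rfloor$, this proves the claim because $h\le n$. If $\tau=hp$, we combine it with $T\ge\sqrt n\,\Gamma/(48p)$ from (\ref{low1}). The geometric mean of the two bounds, with weights $2/3$ and $1/3$, is
\[
T=\Omega\Big(\frac{\Gamma h^{1/3}n^{1/6}}{\log^{2/3}(2p)}\Big)=\Omega\Big(\frac{\sqrt n\,\Gamma}{(n/h)^{1/3}\log(2p)}\Big).
\]

(b) Let $c_0=5000$ and $S=(c_0T/\Gamma)^2$. By (\ref{low1}), $S\ge1$. Consider the powers of two $\tau$ with
\[
Sp^{1/4}\le\tau\le T\sqrt n/\Gamma.
\]
Since $\kappa\ge n$, they satisfy $\tau\le T$. The ratio of the two endpoints is
\[
\frac{\sqrt n\,\Gamma}{c_0^2Tp^{1/4}}\ge\frac{p^{1/4}}{c_0^2}.
\]
So for large $p$, there are at least $\frac15\log p$ such values of $\tau$. A gap of length $g$ contributes at most $\sum_{k:\,2^k>g}g/2^k\le2$ to $\sum_\tau U(\tau)/\tau$, and there are at most $C$ gaps. Hence, one of these values satisfies
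\begin{align}\label{pigeon}
U(\tau)\le10C\tau/\log p.
\end{align}
Take $G=\lceil\tau^2/S\rceil$. Then $2\tau\le p^{1/4}\tau\le G\le2\tau^2/S\le n$. The first term in Lemma~\ref{lem:window} is at most $32T/\tau$, while its right side satisfies
\[
\frac\Gamma{48\sqrt G}\ge\frac{c_0T}{48\sqrt2\,\tau}\ge\frac{64T}\tau.
\]
Therefore $6U(\tau)/G\ge\Gamma/(96\sqrt G)$, which means
\[
U(\tau)\ge\frac{\Gamma\sqrt G}{576}\ge\frac{\Gamma^2\tau}{576c_0T}.
\]
Together with (\ref{pigeon}), this gives $TC\ge\Gamma^2\log p/(5760c_0)$.
\end{proof}

\end{document}
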